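# Sharp conditions for consistency of Bayesian finite mixtures of normals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian estimation of joint and conditional distributions by a finite mixture of multivariate normals (FMMN), with latent variables for discrete observables. The prior has Dirichlet weights and i.i.d. components whose distribution has full support and satisfies a tail bound, as the Normal–Wishart does. Consistency means that the limiting $L_1$ error of the predictive density with $m$ components tends to zero as $m$ increases. We prove consistency under two conditions: the continuous observables have finite second moments, and the distribution functions of their one-dimensional projections satisfy a uniform Dini–Lipschitz condition. This covers some densities at infinite Kullback–Leibler distance from every finite mixture. Without the first condition, the error of the joint predictive density tends to 2 for every $m$. The second condition is also necessary, unless the density of the continuous observables is a mixture of normals with at least geometrically decaying covariance determinants. This exception cannot be removed. Finally, under the Normal–Wishart prior and with sample size $T$, a deterministic sequence $m_T=o(T/\log T)$ gives posterior consistency at all densities with finite second moments if and only if $\liminf m_T/\log T>0$.

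*Keywords:* Normal mixtures; Posterior consistency; Predictive density; Dini–Lipschitz condition

## 1. Introduction

This paper asks which data generating processes (DGPs) can be learned by a Bayesian normal mixture with a large but fixed number of components. Norets and Pelenis (2012) proved that the predictive density is consistent when the parameter space is compact and the DGP density lies in the Kullback–Leibler (KL) closure of FMMN. We remove both assumptions. In their place we use a moment condition and a modulus of continuity condition, which together are necessary and sufficient outside an explicit exceptional class of densities.

The conditions describe what a single component can add to the log likelihood. With infinite second moments, the benefit of widening a component is unbounded, and the predictive distribution escapes to infinity. If thin slabs of width $h$ carry probability of order $1/\log(1/h)$, a new narrow component always earns a fixed amount. Additional components are then spent on ever thinner slabs and the bulk of the distribution is not fitted any better. When neither happens, a large mixture has components that can be removed cheaply and used to correct any remaining $L_1$ error. The proofs compare a mixture with such modifications of itself, so the likelihood ratio with the DGP density is never needed.

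Section 2 describes the model. Section 3 reviews earlier work and states the results. All proofs are in the Appendix.

## 2. Finite mixture of normals model

### 2.1. Continuous and discrete observables

An observation is $y=(x,z)$, where $x\in R^d$, $d\ge1$, and $z$ collects $K\ge0$ variables with finitely many values. The values of $z$ index a partition of $R^K$ into rectangles $R_z$ with nonempty interiors. Densities are taken with respect to the product of the Lebesgue and counting measures. The observations $y_1,\dots,y_T$ are i.i.d. with density $f$ and distribution $F$, and $f_c$ is the density of $x$.

A component has parameter $\xi=(\mu,H)$, a mean and a positive definite precision matrix in dimension $d+K$. The model with $m$ components is

$$p_\theta=\sum_{j=1}^m\alpha_jq_{\xi_j},\qquad q_\xi(x,z)=\int_{R_z}\phi(x,w;\mu,H^{-1})\,dw,\tag{1}$$

where $\phi$ is the normal density and $\theta=(\alpha,\xi_1,\dots,\xi_m)$. For $K=0$ there is no integral. Let $\phi_\xi=\sum_zq_\xi(\cdot,z)$ be the normal density of $x$ in a component, with mean $\mu_c$ and covariance $\Sigma_c$. We call $b(\xi)=\max_x\phi_\xi(x)$ its *height*.

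### 2.2. Prior and predictive densities

Except in Corollary 1, the prior is as follows. The weights $\alpha$ are Dirichlet$(a,\dots,a)$ and, independently, the $\xi_j$ are i.i.d. from $G$. Neither $a>0$ nor $G$ depends on $m$. Every nonempty open set has positive $G$-probability, and

$$\int\exp\{b(\xi)^\gamma\}\,G(d\xi)<\infty\quad\text{for some }\gamma>0.\tag{2}$$

Since $b(\xi)\le(\operatorname{tr}H)^{d/2}$, every proper Normal–Wishart prior qualifies.

Denote the posterior by $\Pi_{T,m}$ and the predictive density by $\bar p_{T,m}=\int p_\theta\,d\Pi_{T,m}$. For a split $y=(y^{(1)},y^{(2)})$, the conditional predictive density is $\int p_\theta(y^{(1)}|y^{(2)})\,d\Pi_{T,m}$. Its error is the $L_1$ distance from $f(\cdot|y^{(2)})$, averaged over the true distribution of $y^{(2)}$.

We say that FMMN is *consistent at $f$* if

$$\lim_{m\to\infty}\limsup_{T\to\infty}\|\bar p_{T,m}-f\|_1=0\quad\text{almost surely (a.s.)}.\tag{3}$$

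This is the conclusion of Theorem 1 in Norets and Pelenis (2012).

## 3. Consistency of FMMN

### 3.1. Existing results

Norets and Pelenis (2012) verify their KL assumption for almost everywhere continuous densities with finite second moments, integrable local oscillation of $\log f$, and a regular support. Nguyen (2026) enlarges this class, in particular to continuous positive densities with finite second moments and $\int f\log^+f<\infty$. He also shows that finite KL distance from a finite normal mixture forces finite second moments. These approximation results do not say whether (3) can hold outside the KL closure.

Roeder and Wasserman (1997) obtain univariate consistency in the KL closure with up to $o(T/\log T)$ components. For Dirichlet process location–scale mixtures, Tokdar (2006) covers some heavy-tailed univariate densities, and Canale and De Blasi (2017) treat bounded multivariate densities with more than two moments. Bariletto and Walker (2026) show that, for univariate location mixtures with conjugate priors, KL support and a logarithmic moment suffice. Norets and Pelenis (2022) derive rates for smooth discrete-continuous distributions. All of these results use prior mass on KL neighborhoods of $f$. On the negative side, Hennig (2004) shows that added outliers break down maximum likelihood with a fixed number of components. His results concern contamination of a given sample, while ours concern i.i.d. sampling.

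Several devices below are borrowed. Comparing a mixture with its average with a better density goes back to Pfanzagl (1988). Controlling narrow components by counting nearby observations appears in Chen et al. (2008). Lemma 2 is a posterior sieve in the sense of Bariletto and Walker (2026). Expressing a posterior second moment through the two-step predictive density is also standard.

### 3.2. Theoretical results

Define the concentration function

$$Q(h)=\sup_{\|v\|=1,\ t\in R}F(|v'x-t|\le h).$$

**Condition 1.** $\int\|x\|^2\,dF<\infty$.

**Condition 2.** $Q(h)\log(1/h)\to0$ as $h\to0$.

For $d=1$, Condition 2 is the Dini–Lipschitz condition on the distribution function of $x$. It requires no continuity of the density.

**Theorem 1.** *Suppose Conditions 1 and 2 hold. For every $\epsilon>0$ there are $m_0$ and $c>0$ such that, a.s. for all large $T$,*

$$\Pi_{T,m}(\|p_\theta-f\|_1>\epsilon)\le e^{-cT}\quad\text{for all }m_0\le m\le cT/\log T.\tag{4}$$

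*Uniformly over this range, the errors of the joint and conditional predictive densities are eventually at most $2\epsilon$ and $4\epsilon$. In particular, FMMN is consistent at $f$.*

Because (4) is uniform, $m$ can be chosen within this range by any data-dependent rule. The argument also applies to compact parameter spaces.

**Corollary 1.** *Restrict the components of the $m$-component model to a compact set $\Xi_m$, where every compact set of component parameters is contained in $\Xi_m$ for all large $m$. Take any prior with full support on the resulting space of $\theta$. Then Conditions 1 and 2 imply (3) and its analog for conditional densities.*

The next proposition and example show that the conditions are strictly weaker than membership in the KL closure.

**Proposition 1.** *If $d_{KL}(f,p_\theta)<\infty$ for a single finite mixture $p_\theta$, then Conditions 1 and 2 hold.*

**Example 1.** Let $d=1$, $K=0$, $L=\log(1/x)$ and $\lambda\ge0$. Take

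$$f(x)\propto\frac{1}{xL^2(\log L)^\lambda},\qquad 0<x<x_0,$$

with $x_0$ so small that $f$ is decreasing. Then $Q(h)\log(1/h)$ is of order $(\log\log(1/h))^{-\lambda}$, while $\int f\log^+f<\infty$ only for $\lambda>1$. For $0<\lambda\le1$, FMMN is therefore consistent although $d_{KL}(f,p_\theta)=\infty$ for all $m$ and $\theta$. For $\lambda=0$, it is inconsistent by the next theorem.

Call $f_c$ *lacunary* if, almost everywhere,

$$f_c=\sum_{j=1}^\infty w_j\phi(\cdot;\mu_j,\Sigma_j),\qquad w_j\ge0,\qquad\limsup_j|\Sigma_j|^{1/j}<1.$$

A lacunary density is essentially bounded away from zero on every ball. Thus $f_c$ is not lacunary if, for instance, one continuous observable is nonnegative.

**Theorem 2.**

1. *If Condition 1 fails, then $\|\bar p_{T,m}-f\|_1\to2$ a.s. for every fixed $m$.*
2. *Suppose Condition 1 holds, Condition 2 fails, and $f_c$ is not lacunary. Then there is $\epsilon>0$ such that, for every fixed $m$, a.s.*

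$$\Pi_{T,m}(\|p_\theta-f\|_1<\epsilon)\to0\quad\text{and}\quad\limsup_T\|\bar p_{T,m}-f\|_1\ge\epsilon.$$

**Corollary 2.** *If $f_c$ is not lacunary, FMMN is consistent at $f$ if and only if Conditions 1 and 2 hold. For arbitrary $f$, these conditions hold if and only if FMMN is consistent at every density bounded by a constant multiple of $f$.*

The lacunary exception is needed in the first statement.

**Theorem 3.** *Let $d=1$ and $K=0$. There is a lacunary density that satisfies Condition 1 and violates Condition 2, at which FMMN is consistent.*

We do not classify the lacunary densities that violate Condition 2. Our last result finds how fast $m$ must grow to make that condition unnecessary.

**Theorem 4.** *Let $G$ be Normal–Wishart and let $m_T=o(T/\log T)$ be deterministic. The following are equivalent.*

1. *$\liminf_T m_T/\log T>0$.*
2. *For every $f$ satisfying Condition 1 and every $\epsilon>0$, $\Pi_{T,m_T}(\|p_\theta-f\|_1>\epsilon)\to0$ a.s.*

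## Appendix. Proofs

### A.1. Preliminaries

Let $F_T$ be the empirical distribution, and write $Fv$ and $F_Tv$ for integrals. "Eventually" means a.s. for all large $T$, uniformly in the $\theta$ under discussion. Constants $c,C$ may change and do not depend on $T$, $m$ or $\theta$. Let $B_R=\{\|x\|\le R\}$ and $p_{\theta,-J}=\sum_{j\notin J}\alpha_jq_{\xi_j}$. Let $P_\theta$ be the distribution with density $p_\theta$, and $p^c_\theta$ its $x$-marginal. We often use $p_\theta\le\max_j\phi_{\xi_j}$.

With $\beta=1+2/\gamma$, define

$$\mathcal S_T=\{\theta:\max_jb(\xi_j)\le T^\beta\},$$

$$\mathcal L(A)=\{\theta:\#\{j:b(\xi_j)\le u\}\le A\log u\text{ for all }u\ge e\}.$$

If $\theta\in\mathcal L(A)$ and its components are ordered by increasing height, then

$$\max\{e,b(\xi_j)\}\ge e^{j/A}.\tag{5}$$

*Replacements.* A function $r\ge0$ is *$k$-realizable at cost $\chi$* if, for some probability vector $\pi$, the inequality $\sum_{i=1}^k\pi_iq_{\xi_i}\ge r$ holds everywhere for all $(\xi_1,\dots,\xi_k)$ in a set of $G^k$-probability at least $e^{-\chi}$. The zero function is 0-realizable at no cost. A convex combination of realizable functions is realizable, with the values of $k$ and $\chi$ added. A *replacement of $\theta$ by $r$* is a function

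$$p^*=\eta r+\sum_{j\notin J}\alpha_j^*q_{\xi_j},\qquad|J|=k,$$

with nonnegative coefficients summing to at most one. Its *gain* is $F_T\log(p^*/p_\theta)$. Lemma 1 below shows that the posterior avoids parameters that admit a replacement with a fixed positive gain.

*Bounds for one component.* Put

$$s(\xi)=\max\{1,\|\mu_c\|,\|\Sigma_c\|^{1/2}\},\qquad D_\xi(x)=(x-\mu_c)'\Sigma_c^{-1}(x-\mu_c).$$

For $S\ge1$, let $g_S(x)=c_Se^{-\|x\|^2/(8S^2)}$. Choose $c_S\in(0,1)$ so that $q_\xi\ge g_S$ whenever $\|\mu\|<1$ and $8S^2I<H^{-1}<9S^2I$. This is possible by restricting the integral in (1) to a bounded part of $R_z$. Thus $g_S$ is 1-realizable.

If $s(\xi)\le S$, then $D_\xi(x)\ge\|x\|^2/(2S^2)-1$. With $C_S=e^{1/4}/c_S$, this gives

$$\phi_\xi\le C_Sb(\xi)e^{-D_\xi/4}g_S\le2C_Sb(\xi)e^{-\|x\|^2/(8S^2)}g_S.\tag{6}$$

If $s(\xi_j)\le S$ and $b(\xi_j)\le u$ with $u\ge1$, the replacement $p^*=(p_{\theta,-\{j\}}+g_S)/2$ satisfies $p_\theta+g_S\le4C_Su\,p^*$. Its gain is therefore at least

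$$F_T\log(1+g_S/p_\theta)-\log(4C_Su).\tag{7}$$

For $R\ge1$,

$$\int_{B_R}\phi_\xi\le2R/s(\xi).\tag{8}$$

This is trivial if $s(\xi)\le2R$. Otherwise, project on $\mu_c$ or on the leading eigenvector of $\Sigma_c$, according to which determines $s(\xi)$. The projected density is at most $1/s(\xi)$ on $[-R,R]$.

With $b=b(\xi)$, the ellipsoid $E_\xi=\{D_\xi\le b^{1/d}\}$ satisfies

$$\operatorname{vol}(E_\xi)\le Cb^{-1/2},\qquad F(E_\xi)\le Q(b^{-1/(2d)}),\qquad\phi_\xi\le be^{-b^{1/d}/2}\text{ off }E_\xi.\tag{9}$$

The middle bound holds because the smallest eigenvalue of $\Sigma_c$ is at most $b^{-2/d}$.

Finally, let $t(\xi)=\max\{s(\xi),b(\xi)\}$. By (8) and (9), $\phi_\xi\to0$ locally in Lebesgue measure, and hence in $F$-measure, as $t(\xi)\to\infty$. When $t(\xi)$ is bounded, $(\mu_c,\Sigma_c)$ stays in a compact set on which $\Sigma_c$ is nonsingular.

### A.2. Main results

**Proof (Theorem 1).** We may assume $\epsilon<2$. Let $r$ be the $k$-realizable function from Lemma 4, and let $\rho=\epsilon^2/12$. Consider $k<m\le cT/\log T$ and $\theta\in\mathcal S_T$ with $\|p_\theta-f\|_1>\epsilon$.

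Form $n=\lfloor m/(k+1)\rfloor\ge m/(2k+2)$ disjoint groups of $k+1$ components. Apply Lemma 5 to the weighted sums over these groups, with $v=p_\theta+r$ and $g=\rho g_1$. By Condition 1, $F_T\log(1/g_1)$ is eventually bounded. Hence some group $J$ satisfies

$$F_T\log\frac{p_\theta+r}{p_{\theta,-J}+r+\rho g_1}\le\frac{C+F_T\log^+p_\theta}{n}.$$

The function $p^*=(p_{\theta,-J}+r+\rho g_1)/(2+\rho)$ is a replacement by $(r+\rho g_1)/(1+\rho)$. By Lemma 4, its gain is eventually at least

$$\frac{\epsilon^2}6-\frac\rho2-\frac{C+F_T\log^+p_\theta}{n}.\tag{10}$$

This is at least $\epsilon^2/16$ if $m$ is large and

$$F_T\log^+p_\theta\le\delta m,\qquad\delta=\frac{\epsilon^2}{64(k+1)}.\tag{11}$$

To verify (11), note that $\phi_\xi\le1$ off $E_\xi$ when $b=b(\xi)$ is large. By (9), Lemma 3(a) and Condition 2, there is $u\ge1$ such that eventually, for all $\xi$ with $u<b\le T^\beta$,

$$F_T\log^+\phi_\xi\le Q(b^{-1/(2d)})\log b+\beta T^{-1/3}\log T\le\delta/2.\tag{12}$$

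Thus $F_T\log^+p_\theta\le\log u+m\delta/2$ on $\mathcal S_T$, which gives (11) for large $m$.

Lemmas 1 and 2 now bound the posterior probability in (4) by

$$e^{-T}+\exp\{-T\epsilon^2/16+Cm\log T\}.$$

Decreasing $c$ proves (4). It follows that $\int\|p_\theta-f\|_1\,d\Pi_{T,m}\le2\epsilon$ eventually. By the triangle inequality, the error of the conditional density of $p_\theta$ is at most $2\|p_\theta-f\|_1$. Convexity gives both claims about predictive densities. □

**Proof (Corollary 1).** The bounds (10)–(12) hold with $F$ in place of $F_T$ and without any restriction on heights. For large $m$, the set $\Xi_m$ contains a fixed tuple of components realizing $(r+\rho g_1)/(1+\rho)$, so $p^*$ is dominated by a density in the restricted model. Hence every maximizer of $F\log p_\theta$ satisfies $\|p_\theta-f\|_1\le\epsilon$.

On the compact parameter space, $\log p_\theta$ is continuous in $\theta$ and bounded in absolute value by a multiple of $1+\|x\|^2$. Therefore $F_T\log p_\theta\to F\log p_\theta$ uniformly a.s., and the posterior concentrates on any neighborhood of the maximizers, as in the proof of Theorem 2 of Norets and Pelenis (2012). The map $\theta\mapsto p_\theta$ is continuous in $L_1$, and the claims follow as above. □

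**Proof (Proposition 1).** Marginalization gives $d_{KL}(f_c,p_\theta^c)<\infty$. As in Nguyen (2026), the variational inequality

$$tF\|x\|^2\le d_{KL}(f_c,p^c_\theta)+\log\int e^{t\|x\|^2}p^c_\theta$$

with small $t>0$ gives Condition 1. Since $p_\theta^c$ is bounded, $F\log^+f_c<\infty$. With $R=\log(1/h)$,

$$Q(h)\le F(\|x\|>R)+Ch^{1/2}R^{d-1}+F(\log f_c>R/2).$$

Each term is $o(1/R)$. □

**Proof (Theorem 2, part 1).** Fix $m$ and $S_1\ge1$. We first show that

$$\Pi_{T,m}(\min_jt(\xi_j)\le S_1)\to0\quad\text{a.s.}\tag{13}$$

Define $S_2<\dots<S_{m+1}$ recursively. Given $S=S_i$, use the failure of Condition 1 to choose $R\ge1$ with

$$\frac{F(\|x\|^21_{B_R})-2}{8S^2}\ge1+2\log(4C_SS).$$

Put $v=2C_SSe^{-\|x\|^2/(8S^2)}g_S$. Choose $S_{i+1}>S$ so that $t(\xi)>S_{i+1}$ implies

$$F(\phi_\xi>\min_{B_R}v)\le1/(2mR^2).$$

Suppose $t(\xi_j)\le S_1$. One of the $m$ intervals $(S_i,S_{i+1}]$ contains none of the numbers $t(\xi_l)$. Use the corresponding $S$, $R$ and $v$. By (6) and Lemma 3(a), eventually $p_\theta\le v$ on $B_R$ outside a set of $F_T$-measure at most $R^{-2}$. By (7), replacing component $j$ by $g_S$ gains at least

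$$\frac{F_T(\|x\|^21_{B_R})-1}{8S^2}-2\log(4C_SS),$$

which is eventually at least one. Lemma 1, applied for each $i$, proves (13).

Every $\theta$ lies in $\mathcal L(m)$. Given $S$ and $\delta$, take $u$ from Lemma 6 and apply (13) with $S_1=\max\{S,u\}$. With posterior probability tending to one, the components with $s(\xi_j)\le S$ have total weight at most $\delta$. Then $P_\theta(B_R)\le\delta+2R/S$ by (8). The predictive probability of every ball therefore tends to zero a.s., which implies the claim. □

**Proof (Theorem 2, part 2).** First, we show that there is $A$, independent of $m$, with

$$\Pi_{T,m}(\mathcal L(A))\to1\quad\text{a.s. for every }m.\tag{14}$$

Choose $\kappa\in(0,1]$ with $\limsup_{h\to0}Q(h)\log(1/h)>9\kappa$, and let $\rho=\kappa/8$. By Chebyshev's inequality, there are arbitrarily small $h$ and sets

$$W=\{|v'x-t|\le h\}\cap B_R,\qquad R=\log(1/h),\quad\|v\|=1,$$

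with $F(W)\ge8\kappa/R$. Consider the component whose $x$-part has mean $tv$, variance $h^2$ along $v$ and variance $R^2$ in the orthogonal directions, and whose latent part is independent standard normal. On $W$ it satisfies $q_\xi\ge ch^{-1}R^{1-d}>h^{-3/4}$ for small $h$. By continuity and full support, $h^{-3/4}1_W$ is 1-realizable.

Fix $m$. Select such widths $h_1>\dots>h_{m+2}$ and sets $W_i$ so that $h_1^{1/4}\le\rho$ and

$$b(\xi)>h_{i+1}^{-1/4}\quad\Longrightarrow\quad F(\phi_\xi>1)\le F(W_i)/(3m).$$

For any $\theta$, one of the $m+1$ intervals $(h_i^{-1/4},h_{i+1}^{-1/4}]$ contains no height. By Lemma 3(a), eventually $p_\theta\le h_i^{-1/4}$ on a part of $W_i$ with $F_T$-measure at least $F(W_i)/2$. Hence $r_i=h_i^{-3/4}1_{W_i}$ satisfies

$$F_T\log(1+\rho r_i/p_\theta)\ge\tfrac18F(W_i)\log(1/h_i)\ge\kappa.$$

Lemma 7, applied to each $r_i$, proves (14). By Lemma 8, there is $\epsilon_0>0$ such that $\|p_\theta^c-f_c\|_1\ge\epsilon_0$ on $\mathcal L(A)$ for all $m$. This proves the claim about the posterior.

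Second, we detect this error with finitely many sets that do not depend on $m$. Let $\delta=\epsilon_0/20$, choose $R\ge1$ with $F(B_R)\ge1-\delta$, put $S=2R/\delta$, and take $u$ from Lemma 6. The subprobability mixtures of densities $\phi_\xi$ with $s(\xi)\le S$ and $b(\xi)\le u$ form a totally bounded subset of $L_1$. Let $v_1,\dots,v_N$ be a $\delta$-net, and put $U_i=\{x\in B_R:f_c>v_i\}$.

By (8), (14) and Lemma 6, with posterior probability tending to one, $\theta\in\mathcal L(A)$ and $\int_{B_R}|p^c_\theta-v_i|\le3\delta$ for some $i$. For this $i$,

$$F(U_i)-P_\theta(U_i)\ge\int_{B_R}(f_c-p_\theta^c)^+-6\delta\ge\epsilon_0/2-7\delta\ge\delta.$$

Consequently,

$$\liminf_T\sum_{i=1}^NE\int[P_\theta(U_i)-F(U_i)]^2\,d\Pi_{T,m}\ge\delta^2.\tag{15}$$

Third, we pass to the predictive density. With $\psi=1_{U_i}-F(U_i)$, Bayes' rule shows that the posterior integral in (15) equals

$$\iint\psi(y)\psi(y')\,\bar p_{T,m}(y)\,\bar p_{T+1,m}(y'\mid y_{T+1}=y)\,dy\,dy'.$$

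Here $|\psi|\le1$, and the expression vanishes if both predictive densities are replaced by $f$. Replacing first the one and then the other bounds its expectation by $e_T+e_{T+1}$, where $e_T=E\|\bar p_{T,m}-f\|_1$. Thus $\limsup e_T\ge\delta^2/(2N)$. By Fatou's lemma, the same lower bound holds for $E\limsup_T\|\bar p_{T,m}-f\|_1$. This upper limit is invariant under finite permutations of the observations, so it is a.s. constant by the Hewitt–Savage law. □

**Proof (Corollary 2).** The first statement combines Theorems 1 and 2. For the second, both conditions pass from $f$ to any density bounded by a multiple of $f$. If a condition fails for $f$, it also fails after conditioning on at least one of the two half-spaces determined by the sign of the first coordinate of $x$. The resulting density of $x$ is not lacunary, so Theorem 2 applies. □

**Proof (Theorem 3).** Let $\mathcal P_k$ be the set of $k$-component normal mixtures, $a_n=1+1/n$ and $\zeta_n=(a_n-a_{n+1})/4$. We construct weights $w_j$ and densities $\phi_j=\phi(\cdot;0,\sigma_j^2)$, starting with $w_1=\sigma_1=1$. Write $\nu_n=\sum_{j\le n}w_j\phi_j$ and $f_n=\nu_n/\int\nu_n$. The induction hypothesis is

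$$\int\nu_n\log(p/f_n)\le-(n-k)a_n,\qquad p\in\mathcal P_k,\ 1\le k\le n.\tag{16}$$

For $k=n$ this is the information inequality.

Given (16), there are $\delta_n\in(0,\zeta_n/4]$, $\rho_n\in(0,1)$ and $u_n>u_{n-1}+1$, where $u_0=1$, with the following properties. For $k\le n$ and $p\in\mathcal P_k$ having $l$ heights above $u_n$,

$$\int\nu_n\log\frac{p+\rho_n}{f_n}\le\begin{cases}-(n-k+l)a_n+\delta_n&\text{always},\\-3\delta_n&\text{if }\|p-f_n\|_1>1/n.\end{cases}\tag{17}$$

In addition, $\int\nu_n\log^+\phi_\xi\le\delta_n$ whenever $b(\xi)>u_n$.

The last property follows from (9), since $\nu_n$ is bounded. For (17), take any sequences $p_i\in\mathcal P_k$ and $\rho^{(i)}\to0$. Along a subsequence, $p_i$ converges locally in measure to a subprobability mixture $\tilde p$ from which the components with diverging heights have disappeared. The integrals $\int\nu_np_i$ are bounded, so the functions $\log^+(p_i+\rho^{(i)})$ are uniformly integrable under $\nu_n$. Fatou's lemma gives

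$$\limsup_i\int\nu_n\log(p_i+\rho^{(i)})\le\int\nu_n\log\tilde p.$$

The right side is less than $\int\nu_n\log f_n$ unless $\tilde p=f_n$, in which case $p_i\to f_n$ in $L_1$ by Scheffé's theorem. This gives the second line of (17) for small $\delta_n,\rho_n$. With $\delta_n$ fixed, the same inequality and (16) give the first line for large $u_n$ and small $\rho_n$.

Now choose $w_{n+1}\le2^{-n}$ and define $\sigma_{n+1}$ by $w_{n+1}\log(1/\sigma_{n+1})=a_{n+1}+\zeta_n$. Take $w_{n+1}$ so small that

$$w_{n+1}\Big[\log(2u_i)+\int\phi_{n+1}|\log f_i|\Big]\le2^{-n}\delta_i\quad\text{for all }i\le n,\tag{18}$$

$$\int\nu_{n+1}\log(f_{n+1}/f_n)\ge a_{n+1}+2\delta_n.\tag{19}$$

The bracket in (18) stays bounded as $w_{n+1}\to0$. The left side of (19) is at least

$$w_{n+1}\int\phi_{n+1}\log\frac{w_{n+1}\phi_{n+1}}{\sup\nu_n}-o(1)=a_{n+1}+\zeta_n-o(1).$$

So both requirements can be met. For $j\ge2$ and any $\xi$, Jensen's inequality and $\sigma_j\le1/2$ give

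$$w_j\int\phi_j\log^+\phi_\xi\le w_j\log(1+\max\phi_j)\le a_j+\zeta_{j-1}.\tag{20}$$

For $p$ as in (17), $\log(p+\rho_n)$ is at most $\log(2u_n)$ plus the sum of $\log^+\phi_\xi$ over its $l$ high components. Thus $\tau=w_{n+1}\phi_{n+1}$ satisfies

$$\int\tau\log\frac{p+\rho_n}{f_n}\le\delta_n+l(a_n-2\zeta_n).\tag{21}$$

Adding (17) and (21) and subtracting (19) proves (16) for $n+1$.

Let $\nu=\sum_jw_j\phi_j$ and $f=\nu/\int\nu$, where $1\le\int\nu\le2$. This density is lacunary and satisfies Condition 1. Since $Q(\sigma_j)\log(1/\sigma_j)\ge1/3$ for $j\ge2$, it violates Condition 2.

Inequality (21) also holds for $\tau=\nu-\nu_n$. Indeed, suppose $b(\xi)\in(u_{j-1},u_j]$ with $j>n$. The terms of $\nu$ before $j$ contribute at most $\delta_{j-1}$ to $\int\nu\log^+\phi_\xi$, and those after $j$ contribute at most $\delta_j$ by (18). With (20), the total is at most $a_j+2\zeta_{j-1}\le a_n-2\zeta_n$.

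Take $k=n=m$ and add (21) to the first line of (17) if $l\ge1$, or to the second if $l=0$. We obtain

$$F\log\frac{p+\rho_m}{f_m}\le-\delta_m\quad\text{for }p\in\mathcal P_m\text{ with }\|p-f_m\|_1>1/m.$$

Apply Lemma 3(b) with $\psi(y,t)=\log(t+\rho_m)$ and $M=O(\log T)$. Eventually $F_T\log(f_m/p_\theta)\ge\delta_m/2$ for all such mixtures with $\theta\in\mathcal S_T$.

Let $r$ be the pointwise infimum of the mixtures with the weights of $f_m$ and components in small neighborhoods of those of $f_m$. It is $m$-realizable. By dominated convergence, the neighborhoods can be chosen so that $F\log(f_m/r)<\delta_m/4$. Lemmas 1 and 2 give $\Pi_{T,m}(\|p_\theta-f_m\|_1>1/m)\to0$ a.s. Since $f_m\to f$ in $L_1$, (3) follows. □

**Proof (Theorem 4).** Suppose statement 1 holds, and write $m=m_T$. The proof of Theorem 1 used Condition 2 only to establish (11), so it suffices to show $\sup_{\mathcal S_T}F_T\log^+p_\theta=o(m)$ a.s. For $m>\log^2T$, the bound $\beta\log T$ is enough. Otherwise, $p_\theta\le m^2$ outside the union of the ellipsoids $\{\phi_{\xi_j}>m^2\}$, whose volume is at most $1/m$. Absolute continuity and Lemma 3(a) give

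$$F_T\log^+p_\theta\le2\log m+o(\log T)=o(m).$$

Suppose statement 1 fails. Choose increasing $T_i$, with $T_1$ large, such that $m_{T_i}\le4^{-i}\log T_i$. For $T=T_i$, put $n=dm_T+1$ and $h=T^{-1/4}$. Take $n$ cubes of side $h$ centered at $(t,t^2,\dots,t^d)$, for $t=1/(n+1),\dots,n/(n+1)$. Let $f_i$ be uniform on their union. Set $f_c=\sum_i2^{-i}f_i$ and let $z$ be constant. This DGP has bounded support, so it satisfies Condition 1 and is not lacunary.

By the Vandermonde formula, a convex set meeting $d+1$ of the cubes has volume at least

$$(n+1)^{-d(d+1)/2}/d!-Ch>h^{1/4}.$$

Each ellipsoid $\{\phi_\xi>h^{-1/4}\}$ has volume at most $h^{1/4}$, so it meets at most $d$ cubes. Every $\theta$ therefore has a cube $W$ on which $p_\theta\le h^{-1/4}$. By Hoeffding's inequality and the Borel–Cantelli lemma, a.s. for all large $i$ every cube has $F_T(W)\ge2^{-i-1}/n$. Hence, for large $i$, $r=h^{-3/4}1_W$ satisfies

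$$F_T\log\Big(1+\frac r{8p_\theta}\Big)\ge\frac{2^{-i}\log T}{32n}\ge\frac{2^i}{32(d+1)}\ge1.$$

To bound the cost of $r$, let $\mu^*$ be the center of $W$ followed by $K$ zeros, and let $\Lambda=\operatorname{diag}(hI_d,I_K)$. If $\|\mu-\mu^*\|<h$ and $I/2<\Lambda H\Lambda<I$, then $q_\xi\ge ch^{-d}1_W\ge r$. This set of parameters has Lebesgue measure at least $ch^{d+K}$, and the Normal–Wishart density on it is at least $e^{-Ch^{-2}}$. The cost is thus $O(\sqrt T)$.

Lemma 7 with $\kappa=1$, summed over the $n$ cubes, gives $\Pi_{T_i,m_{T_i}}(\mathcal L(A))\to1$ a.s. By Lemma 8, statement 2 fails. □

### A.3. Lemmas

**Lemma 1.** *Let $T\ge2$, $k\le m\le T$, and let $r$ be $k$-realizable at cost $\chi$. If every $\theta$ in a measurable set $\mathcal A$ has a replacement by $r$ with gain at least $\Delta$, then*

$$\Pi_{T,m}(\mathcal A)\le\exp\{-T\Delta+\chi+Cm\log T\}.$$

*This holds for every sample, and $C$ depends only on $a$.*

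**Proof.** For any probability vector $\alpha^0$, the event $\alpha'\ge(1-1/T)\alpha^0$ has Dirichlet probability at least $T^{-Cm}$. Indeed, it contains the points $(1-1/T)\alpha^0+v/T$ with $v$ in the simplex and all $v_j\ge1/(2m)$. These occupy a fraction $(2T)^{-(m-1)}$ of the simplex. There, the Dirichlet density relative to the uniform distribution is at least

$$\frac{\Gamma(ma)}{\Gamma(a)^m\Gamma(m)}(2mT)^{-m\max\{a-1,0\}}\ge T^{-Cm}.$$

Let $L(\theta)$ be the likelihood. Let $Z_J(\xi_{-J})$ be its prior integral over all weights and the components in $J$. Given $\theta\in\mathcal A$ and its replacement, choose $\alpha^0$ dominating the vector with entries $\alpha_j^*$ off $J$ and $\eta\pi_i$ on $J$. Redraw the weights and the components in $J$ from the prior. With probability at least $T^{-Cm}e^{-\chi}$, the new density dominates $(1-1/T)p^*$. Since $(1-1/T)^T\ge1/4$,

$$L(\theta)\le4T^{Cm}e^{\chi-T\Delta}\sum_{|J|=k}Z_J(\xi_{-J}).$$

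Each of the at most $2^m$ summands has prior mean equal to the marginal likelihood. Integrating over $\mathcal A$ proves the claim. □

**Lemma 2.** *Under Condition 1, eventually $\Pi_{T,m}(\theta\notin\mathcal S_T)\le e^{-T}$ for all $m\le T$.*

**Proof.** With prior probability at least $e^{-Cm}$, all components dominate $g_1$. The marginal likelihood is therefore eventually at least $e^{-CT}$. Off $\mathcal S_T$, the likelihood is at most $T^{-\beta T}\sum_jb(\xi_j)^{2T}$. By (2) and $b^{2T}\le(2T/\gamma)^{2T/\gamma}e^{b^\gamma}$, its prior integral over this set is at most $T^{-T}e^{CT}$. □

**Lemma 3.** *(a) Eventually $|F_T(U)-F(U)|\le T^{-1/3}$ for all unions $U$ of at most $\log^2T$ open or closed ellipsoids.*

*(b) Let $\psi(y,t)$ be measurable, bounded in absolute value by $M$, and $L$-Lipschitz in $t\in[0,T^\beta]$. For $m\le T$ and $T\ge\max\{2,16L/\delta\}$, the $m$-component model satisfies*

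$$P\Big(\sup_{\theta\in\mathcal S_T}|(F_T-F)\psi(\cdot,p_\theta(\cdot))|>\delta\Big)\le T^{Cm}e^{-T\delta^2/(512M^2)}.$$

**Proof.** We use three standard results.

- For a class of sets with shatter coefficient $s_T$, the probability of a uniform deviation above $\delta$ is at most $8s_Te^{-T\delta^2/32}$ (Devroye et al., 1996, Theorem 12.5).
- For functions with values in $[-M,M]$, it is at most $8Ne^{-T\delta^2/(512M^2)}$, where $N$ bounds the $L_1(F_T)$ covering number at radius $\delta/8$ (ibid., Theorem 29.1).
- A class of sets of Vapnik–Chervonenkis (VC) dimension $V$ has $L_1$ covering number at most $C_V\delta^{-V}$ at radius $\delta<1$, under any probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.4).

Ellipsoids form a VC class, so the unions in (a) have $s_T\le\exp(C\log^3T)$. The Borel–Cantelli lemma proves (a).

For (b), represent the latent variable given $x$ as $a_\xi+A_\xi x+L_\xi Z$, with $Z$ standard normal. Let $U$ be independent and uniform on $(0,1)$. If $b(\xi)\le T^\beta$, then

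$$q_\xi(x,z)=T^\beta P\big(T^\beta U<\phi_\xi(x),\ a_\xi+A_\xi x+L_\xi Z\in R_z\big).$$

For each of the finitely many $z$, this event is defined by at most $2K+1$ polynomial inequalities of degree at most two in $(x,\log U,Z)$. As subsets of the $(y,U,Z)$-space, the events therefore have VC dimension bounded independently of $T$.

Cover them at radius $T^{-\beta-1}$ under the product of $F_T$ and the law of $(U,Z)$. This gives a $1/T$-net of the functions $q_\xi$ in $L_1(F_T)$ with at most $T^C$ elements. Cover the simplex at $\ell_1$-radius $T^{-\beta-1}$ as well. Together these give a $2/T$-net of the mixtures with at most $T^{Cm}$ elements, and (b) follows. □

**Lemma 4.** *For any density $f$ and $\epsilon\in(0,2)$, there is a realizable $r$ such that*

$$F\log\frac{p_\theta+r}{2p_\theta}\ge\frac{\epsilon^2}5\quad\text{whenever }\|p_\theta-f\|_1>\epsilon.$$

*For some $c>0$, eventually the same holds with $F_T$ and $\epsilon^2/6$, for all such $\theta\in\mathcal S_T$ and all $m\le cT/\log T$.*

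**Proof.** The mixtures (1) are $L_1$-dense among densities. To see this, lift $f$ to $R^{d+K}$ using any density on each $R_z$, convolve with a narrow normal, discretize the mixing distribution, and integrate over the rectangles.

Let $\delta=\epsilon^2/100$. Choose a finite mixture $q$, a small $\eta>0$ and a large $R$ so that $r=(1-\eta)q1_{B_R}$ satisfies $\|r-f\|_1\le\delta$. Continuity and positivity of $q_\xi$ show that $r$ is realizable and bounded away from zero on $B_R$.

Put $\psi(y,t)=(r(y)-t)/(r(y)+t)$, with value $-1$ where $r=0$. It is bounded by one in absolute value and uniformly Lipschitz in $t\ge0$. Since $\log v\ge1-1/v$, we have $\log[(t+r)/(2t)]\ge\psi(\cdot,t)$. For $p=p_\theta$, the Cauchy–Schwarz inequality gives

$$F\psi(\cdot,p)\ge\frac12\int\frac{(r-p)^2}{r+p}+\frac12\int(r-p)-\delta\ge\frac{(\epsilon-\delta)^2}4-\frac{3\delta}2\ge\frac{\epsilon^2}5.$$

For small $c$, the bounds in Lemma 3(b) at deviation $\epsilon^2/30$ are summable over $m\le cT/\log T$ and $T$. This proves the second claim. □

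**Lemma 5.** *If $v,g>0$, $p_i\ge0$ and $\sum_{i=1}^np_i\le v$, then*

$$\sum_{i=1}^n\log\frac v{v-p_i+g}\le2+\log^+\frac{\max_ip_i}g.$$

**Proof.** A term with $p_i\le v/2$ is at most $2p_i/v$. At most one index has $p_i>v/2$, and its term is at most $\log^+(p_i/g)$. □

**Lemma 6.** *For any $f$, $A>0$, $S\ge1$ and $\delta\in(0,1)$, there is $u$ such that, for every fixed $m$,*

$$\Pi_{T,m}\Big(\theta\in\mathcal L(A),\ \sum_{j:\,s(\xi_j)\le S,\ b(\xi_j)>u}\alpha_j>\delta\Big)\to0\quad\text{a.s.}$$

**Proof.** For $\theta$ in this set, let $I$ be the set of indices in the sum, $\alpha_I$ their total weight, $p_I=\sum_{j\in I}\alpha_jq_{\xi_j}$, and $b=\min_{j\in I}b(\xi_j)$. Put $\rho=\delta/12$ and take $u\ge e$. By (5) and (9), the set $U=\bigcup_{j\in I}E_{\xi_j}$ has volume at most

$$C\sum_{j\ge1}\min\{u^{-1/2},e^{-j/(2A)}\},$$

which tends to zero as $u\to\infty$. For large $u$, chosen independently of $m$, Lemma 3(a) gives $F_T(U)\le\rho$ eventually, and (6) gives $p_I\le e^{-b^{1/d}/5}g_S$ off $U$.

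If $F_T(p_I>\rho p_\theta)>2\rho$, then $g_S/p_\theta\ge\rho e^{b^{1/d}/5}$ on a set of $F_T$-measure at least $\rho$. By (7), replacing a component in $I$ of height $b$ by $g_S$ gains at least

$$\rho(b^{1/d}/5+\log\rho)-\log(4C_Sb).$$

This exceeds one when $u$ is large.

Otherwise, $F_T(p_I/p_\theta)\le3\rho$. The function $(p_\theta-p_I/2)/(1-\alpha_I/2)$ is a replacement with $k=0$. Since $\log(1-t/2)\ge-t$ on $[0,1]$, its gain is at least $\alpha_I/2-3\rho\ge\delta/4$. Lemma 1 applies in both cases. □

**Lemma 7.** *Assume Condition 1, and let $\kappa\in(0,1]$ and $\rho=\kappa/8$. There is $A$ such that eventually, for all $m\le T$ and all $r$ that are 1-realizable at cost $\chi$,*

$$\Pi_{T,m}\big(\theta\notin\mathcal L(A),\ F_T\log(1+\rho r/p_\theta)\ge\kappa\big)\le e^{-\kappa T/2+\chi+Cm\log T}.$$

**Proof.** Let $A\ge2$. If $\theta\notin\mathcal L(A)$, then for some $u\ge e$ there are at least $(A\log u)/3$ disjoint pairs of components of height at most $u$. By Lemma 5, eventually one pair $J$ satisfies

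$$F_T\log\frac{p_\theta+\rho r}{p_{\theta,-J}+\rho r+\rho g_1}\le\frac{3(C+\log u)}{A\log u},$$

where $C$ does not depend on $r$ or $u$. Choose $A$ so that the right side is at most $\kappa/4$. Then $(p_{\theta,-J}+\rho r+\rho g_1)/(1+2\rho)$ is a replacement by $(r+g_1)/2$ with gain at least $\kappa-\kappa/4-2\rho=\kappa/2$. Apply Lemma 1. □

**Lemma 8.** *If $f_c$ is not lacunary, then for every $A$ the infimum of $\|p_\theta^c-f_c\|_1$ over all $m$ and $\theta\in\mathcal L(A)$ is positive.*

**Proof.** Suppose $p^c_{\theta_n}\to f_c$ in $L_1$ with $\theta_n\in\mathcal L(A)$. Order the components by height, and append zero terms. Along a diagonal subsequence, the $j$th weighted component converges locally in measure to $w_j\phi_j$ for every $j$, where $w_j\ge0$ and $\phi_j$ is normal. By (5), we can take $\max\phi_j\ge e^{j/A}$ for $j>A$.

For $l>A$, (9) bounds the sum of the terms with $j>l$ by $\sup_{b\ge e^{l/A}}be^{-b^{1/d}/2}$, outside a set of volume at most $C\sum_{j>l}e^{-j/(2A)}$. Both bounds tend to zero as $l\to\infty$, uniformly in $n$. Hence $f_c=\sum_jw_j\phi_j$ almost everywhere, and $f_c$ is lacunary. □
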